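# Necessary and Sufficient Sampling Conditions for Computing Regular, Uniformly Stable Stochastic Nash Equilibria via Variable Sample Distributed Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when the variable sample distributed algorithm of Zhang, Wang and Dong converges almost surely. The players take their batches from an i.i.d. sequence according to plans fixed in advance, and the batches may overlap arbitrarily. We assume compact convex strategy sets, continuous costs with an integrable envelope, and uniform convergence of the exact best-response iteration. We show that two conditions on the batches, a separation condition and a tail condition, imply almost sure convergence of the whole sequence of iterates. Both are also necessary for every regular player, that is, a player with an interior equilibrium strategy, uniformly Lipschitz sampled gradients and nonzero gradient noise. When the batch size and the sampling load grow as different powers of the iteration number, the criterion becomes an explicit moment condition. In that case we also obtain the exact almost sure rate exponent for regular, strongly convex, contractive games. Finally, we apply the criterion to resampling and cumulative sampling, and show that trimming a vanishing fraction of each batch removes the need for the tail condition.

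**Key words.** Stochastic Nash equilibrium; distributed algorithm; sample size schedule; sample reuse; strong law of large numbers.

# 1 Introduction

When the costs in a game are expectations, the players usually have to estimate them by simulation. At each round of an iterative method, a player must then decide how many observations to use and which old ones to keep. This paper asks which of these decisions lead to the stochastic Nash equilibrium (SNE).

The *variable sample distributed algorithm* (VSDA) of Zhang, Wang and Dong [25] is a sampled version of the best-response scheme of Li and Başar [17]. Its convergence theorem [25, Theorems 3.1 and 3.2] assumes bounded, smooth, convex costs and a contractive best-response map. It also requires the sample sizes to satisfy

$$\sum_{k=1}^\infty \alpha^{N_k}<\infty\qquad\text{for all }\alpha\in(0,1),\tag{1.1}$$

a condition taken from Homem-de-Mello [12]. The conclusion is that $\liminf_k\|x[k]-x^*\|=0$ almost surely (a.s.). The effects of reusing observations, and of giving different schedules to different players, are studied numerically in [25].

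Sampled best responses have since received much attention. Pang, Sen and Shanbhag [19] treated two-stage games with risk-averse players. Lei, Shanbhag, Pang and Sen [16] proved a.s. convergence of contractive proximal schemes with summable errors, and Xiao and Shanbhag [24] recently extended this to nonsmooth games. Lei and Shanbhag [15] obtained mean-square rates for growing batches under variance bounds. Pasupathy et al. [21] studied sampling rates for general recursions, and Sun et al. [22] used median-of-means gradients for heavy-tailed games. These convergence results give sufficient conditions. To our knowledge, no necessary and sufficient condition is known for the VSDA with arbitrarily overlapping batches.

The underlying probabilistic question is when averages over prescribed index sets obey the strong law. For disjoint sets this is the problem of complete convergence, studied by Hsu and Robbins [13], Erdős [7], Asmussen and Kurtz [2] and Gut [10]. For moving windows, see Hanson and Russo [11] and Adams and Rosenblatt [1]. Giné and Zinn [9] gave an entropy criterion for set-indexed sums normalized by the size of a surrounding cube. In our problem each batch is normalized by its own size and may lie anywhere in the sequence, so the tail of the noise interacts with the pattern of reuse.

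The main contribution of this paper is Theorem 3.2. For games with integrable costs and a uniformly stable equilibrium, it shows that $x[k]\to x^*$ a.s. under two conditions.

- **Separation.** The batch sizes tend to infinity, and (1.1) holds along every family of batches that differ pairwise in a fixed fraction of their elements.
- **Tail.** The configurations of outliers that could spoil a batch admit a cover of small total probability. This is automatic for bounded costs.

If the players are regular, these conditions are also necessary, for each individual game and noise distribution. Thus we replace the lower limit in [25] by a limit, dispense with boundedness and contraction, and replace (1.1) by an exact criterion. The observations are i.i.d. throughout. We do not treat the iteration-dependent sampling laws that [25] also permits.

The split into a cancellation part and a positive part follows Talagrand's approach to suprema of processes [23]. Necessity of the separation condition uses his minoration for Bernoulli processes and is close in spirit to [9]. Necessity of the tail condition uses the selector theorem of Park and Pham [20], in a form adapted from Bednorz, Martynek and Meller [5].

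Section 2 describes the game. Section 3 states the conditions and proves the main theorem. Section 4 gives explicit criteria and rates, and Section 5 treats resampling, cumulative sampling and trimming. The lemmas are proved in the appendix.

# 2 Stochastic Nash Equilibrium and Distributed Algorithm

## 2.1 Description

Player $i\in I=\{1,\dots,M\}$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ to minimize
$$F_i(x_i,x_{-i})=\mathbb E[f_i(x_i,x_{-i},\xi)].$$
Put $X=\prod_iX_i$. The following condition is assumed throughout.

**(B1)** Each $X_i$ is nonempty, compact and convex. Each $f_i$ is continuous in $x$ and measurable in $\xi$, and $\mathbb E\max_{x\in X}|f_i(x,\xi)|<\infty$.

Each $F_i$ is then continuous. We measure the influence of one observation on player $i$ by the integrable function
$$Y_i(\xi)=\max_{x\in X,\ y_i\in X_i}|f_i(x,\xi)-f_i(y_i,x_{-i},\xi)|.$$

## 2.2 Stable Nash equilibrium

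A finite or infinite sequence $y[0],y[1],\dots$ in $X$ is a *$\delta$-path* if, at every step $k\ge1$ and for every $i$,
$$F_i(y_i[k],y_{-i}[k-1])\le\min_{v\in X_i}F_i(v,y_{-i}[k-1])+\delta.\tag{2.1}$$
The $0$-paths are the runs of the deterministic distributed algorithm.

**Definition 2.1** *A point $x^*$ is stable if every infinite $0$-path converges to $x^*$. It is uniformly stable if the convergence is uniform over all such paths.*

The first notion is that of [17, 25]. By continuity, a stable point is an SNE. It is the only one, since every SNE gives a constant $0$-path. Our main theorem uses the second notion.

**(B2)** The game has a uniformly stable equilibrium $x^*$.

If the best-response map $h:X\to X$ is a contraction in some norm, then (B2) holds.

**Lemma 2.1** *Let $\varepsilon>0$. If $x^*$ is stable, there are $m\ge1$ and $\delta>0$ such that every $\delta$-path $y[0],\dots,y[m]$ contains a point at distance less than $\varepsilon$ from $x^*$. Under (B2), they can be chosen so that $y[m]$ is such a point.*

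## 2.3 Regular players

A necessary condition on sampling can hold only if the noise affects the player's response. Write $\nabla_i$ for the gradient in $x_i$.

**Definition 2.2** *Player $i$ is regular at the equilibrium $x^*$ if:*

1. *$X_i$ contains a closed ball of radius $\rho>0$ centered at $x_i^*$;*
2. *$f_i$ is differentiable in $x_i$, and $\nabla_if_i(\cdot,\xi)$ is $L$-Lipschitz on $X$, with $L>0$ independent of $\xi$;*
3. *$Z_i(\xi):=\nabla_if_i(x^*,\xi)$ is not a.s. zero.*

Let $D=\operatorname{diam}X$. For a regular player, $\|\nabla_if_i(x,\xi)-Z_i(\xi)\|\le LD$. Integrating along segments gives
$$\rho\|Z_i\|-LD^2\le Y_i\le D\|Z_i\|+LD^2.\tag{2.2}$$
Hence $Z_i$ is integrable and we may differentiate under the expectation. In particular, $\mathbb EZ_i=\nabla_iF_i(x^*)=0$.

**Example 2.1** Take two players with $X_i=[-1,1]$ and
$$f_i(x,\xi)=\tfrac12x_i^2-x_i(\sin x_{-i}+\xi^{(i)}),$$
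where $\xi^{(i)}$ is any centered integrable variable that is not a.s. zero. Then $h(x)=(\sin x_2,\sin x_1)$, so (B2) holds with $x^*=0$, and both players are regular. The Jacobian of $h$ at $0$ has eigenvalue $1$, so $h$ is not a contraction in any norm.

# 3 Variable Sample Distributed Algorithm

## 3.1 Sampling designs

Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$. A *design* is a deterministic sequence of nonempty finite sets $S_k\subset\mathbb N$, called *batches*. We write
$$N_k=|S_k|,\qquad \mathsf A_k\phi=\frac1{N_k}\sum_{n\in S_k}\phi(\xi_n).$$
Player $i$ has a design $(S_{i,k})$, with sizes $N_{i,k}$ and averages $\mathsf A_{i,k}$. Batches may overlap in any way, both across iterations and across players.

---

**Algorithm 1:** VSDA with general designs.

**Initialization:** Choose $x[0]\in X$.

**Step $k\ge1$:** Each player $i$ selects, measurably,
$$x_i[k]\in\arg\min_{v\in X_i}\ \frac1{N_{i,k}}\sum_{n\in S_{i,k}}f_i(v,x_{-i}[k-1],\xi_n).$$

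---

## 3.2 Conditions on the design

Fix a design $(S_k)$ and an integrable function $Y\ge0$ of $\xi$. Call a set $\mathcal K$ of iterations *$\varepsilon$-separated* if
$$|S_k\triangle S_l|\ge\varepsilon|S_k\cup S_l|\qquad\text{for all distinct }k,l\in\mathcal K.$$

**(S)** (Separation) $N_k\to\infty$, and $\sum_{k\in\mathcal K}\alpha^{N_k}<\infty$ for every $\varepsilon>0$, every $\varepsilon$-separated $\mathcal K$ and every $\alpha\in(0,1)$.

Condition (1.1) implies (S), and the two coincide for disjoint batches.

For the second condition, put $p_j=\mathbb P\{j\le Y<j+1\}$. A *pattern* is a finite set $V$ of pairs $(n,j)$ of positive integers, with distinct indices $n$ and with $p_j>0$. It *occurs* if $\lfloor Y(\xi_n)\rfloor=j$ for all $(n,j)\in V$. Its probability and its weight are
$$\pi(V)=\prod_{(n,j)\in V}p_j,\qquad w(V)=\sum_{(n,j)\in V}j.$$
A pattern is *$(\varepsilon,J)$-harmful* if all its levels $j$ are at least $J$ and, for some $k$, all its indices lie in $S_k$ and $w(V)\ge\varepsilon N_k$.

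**(T)** (Tail) For every $\varepsilon>0$ there are an integer $J\ge1$ and a family $\mathcal C$ of patterns such that $\sum_{V\in\mathcal C}\pi(V)\le\frac12$ and every $(\varepsilon,J)$-harmful pattern contains a member of $\mathcal C$.

This is a smallness condition in the sense of Talagrand [23]. It involves only the sets $S_k$ and the numbers $p_j$. If $Y$ is bounded, it holds with $\mathcal C=\emptyset$. For player $i$, both conditions refer to $(S_{i,k})$ and $Y_i$.

## 3.3 Convergence analysis

The analysis rests on the following strong law for arbitrary designs.

**Lemma 3.1** *Let $(S_k)$ be a design and let $Y\ge0$ be integrable.*

*(a) If (S) and (T) hold, then $\mathsf A_k\phi\to\mathbb E\phi$ a.s. for every measurable $\phi$ with $|\phi|\le C(1+Y)$ for some constant $C$. For bounded $\phi$, (S) alone suffices.*

*(b) Let $Z(\xi)$ be an integrable random vector that is not a.s. constant, with $Y\le C(1+\|Z\|)$. If $\mathsf A_kZ\to\mathbb EZ$ a.s., then (S) and (T) hold.*

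In particular,
$$\text{under (S), condition (T) holds if and only if }\mathsf A_kY\to\mathbb EY\text{ a.s.}\tag{3.1}$$
Indeed, take $Z=Y$, and note that both statements hold when $Y$ is a.s. constant.

For $z=(x,y_i)\in X\times X_i$, put $d_i(z,\xi)=f_i(x,\xi)-f_i(y_i,x_{-i},\xi)$. Define
$$\Delta_k=\max_{i\in I}\max_z|\mathsf A_{i,k}d_i(z,\cdot)-\mathbb Ed_i(z,\xi)|.$$

**Lemma 3.2** *Step $k$ of Algorithm 1 satisfies (2.1) with $\delta=\Delta_k$. If $\mathsf A_{i,k}\phi\to\mathbb E\phi$ a.s. for each $i$ and each measurable $\phi$ with $|\phi|\le2Y_i$, then $\Delta_k\to0$ a.s. The same implication holds for convergence in probability.*

### 3.3.1 Accumulation point

We first observe that the conclusion of [25, Theorem 3.2] needs no growth rate for the sample sizes.

**Theorem 3.1** *Suppose that (B1) holds, $x^*$ is stable, and $N_{i,k}\to\infty$ for all $i$. Then $\liminf_k\|x[k]-x^*\|=0$ a.s. If (B2) also holds, then $x[k]\to x^*$ in probability.*

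**Proof of Theorem 3.1.** By the weak law of large numbers and Lemma 3.2, $\Delta_k\to0$ in probability. Given $\varepsilon$, take $m$ and $\delta$ from Lemma 2.1. The events
$$E_k=\{\max_{k<l\le k+m}\Delta_l\le\delta\}$$
have probabilities tending to one, so a.s. infinitely many of them occur. On $E_k$, one of $x[k],\dots,x[k+m]$ is within $\varepsilon$ of $x^*$. Under (B2), this is true of $x[k+m]$. Both claims follow. ∎

### 3.3.2 Almost sure convergence

We can now state the main result.

**Theorem 3.2** *Suppose that (B1) and (B2) hold.*

*(a) If every player satisfies (S) and (T), then $x[k]\to x^*$ a.s.*

*(b) If $x[k]\to x^*$ a.s., then every regular player satisfies (S) and (T).*

*(c) Suppose that a regular player $i$ has $N_{i,k}\to\infty$ but violates (S) or (T). Then there is a constant $c>0$, independent of the other players' designs, such that $\limsup_k\|x[k]-x^*\|\ge c$ a.s.*

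*In particular, when all players are regular, $x[k]\to x^*$ a.s. if and only if every player satisfies (S) and (T). If the costs are also bounded, the criterion is (S) alone.*

**Proof of Theorem 3.2.** (a) Lemmas 3.1(a) and 3.2 give $\Delta_k\to0$ a.s. Given $\varepsilon$, take $m$ and $\delta$ from the second part of Lemma 2.1. Almost surely, for all large $k$, the points $x[k-m],\dots,x[k]$ form a $\delta$-path. Hence $\|x[k]-x^*\|<\varepsilon$.

(b) Let player $i$ be regular. Whenever $\|x[k]-x^*\|<\rho$, the minimizer $x_i[k]$ is interior, so
$$\mathsf A_{i,k}\nabla_if_i(x_i[k],x_{-i}[k-1],\cdot)=0.$$
The Lipschitz property then gives
$$\|\mathsf A_{i,k}Z_i\|\le L\big(\|x[k]-x^*\|+\|x[k-1]-x^*\|\big).\tag{3.2}$$
This inequality holds on each sample path, so dependence between the iterates and the batch plays no role.

If $x[k]\to x^*$ a.s., then (3.2) gives $\mathsf A_{i,k}Z_i\to0=\mathbb EZ_i$ a.s. The vector $Z_i$ is centered and not a.s. zero, so it is not a.s. constant. By (2.2), Lemma 3.1(b) applies.

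(c) Since $N_{i,k}\to\infty$, the variable $\limsup_k\|\mathsf A_{i,k}Z_i\|$ is measurable with respect to the tail $\sigma$-field of $(\xi_n)$. By Kolmogorov's zero-one law it a.s. equals a constant $c_0\in[0,\infty]$. Lemma 3.1(b) shows that $c_0>0$. By (3.2), the claim holds with $c=\min\{\rho,c_0/(2L)\}$. ∎

### 3.3.3 Termination

For a tolerance $\epsilon>0$, let $K=\inf\{k:\|x[k+1]-x[k]\|\le\epsilon\}$.

**Proposition 3.1 (Finite Termination)** *Under (B1) and (B2), if $N_{i,k}\to\infty$ for all $i$, then $K<\infty$ a.s.*

**Proof of Proposition 3.1.** For every $k$, we have $\mathbb P\{K=\infty\}\le\mathbb P\{\|x[k+1]-x[k]\|>\epsilon\}$. The right side tends to zero by Theorem 3.1. ∎

# 4 Sampling Schedules

In this section, we evaluate the criterion for specific schedules.

## 4.1 The summability condition

By Theorem 3.2(b), condition (1.1) is necessary for a regular player who uses disjoint batches. The next result identifies the noise distributions for which it is always sufficient.

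**Proposition 4.1** *Let $Y\ge0$ be integrable. Every design satisfying (1.1) satisfies (T) if and only if $\mathbb Ee^{tY}<\infty$ for some $t>0$. If there is no such $t$, a counterexample exists with disjoint batches.*

**Proof of Proposition 4.1.** Suppose that an exponential moment is finite. For each $\varepsilon>0$, Chernoff's bound gives $\alpha<1$ with $\mathbb P\{|\mathsf A_kY-\mathbb EY|\ge\varepsilon\}\le2\alpha^{N_k}$. The Borel–Cantelli lemma and (3.1) give (T).

Otherwise there are integers $1\le t_1<t_2<\cdots$ with $\mathbb P\{Y\ge t_m\}\ge e^{-t_m/m}$. For $m=1,2,\dots$ in turn, use $\lceil e^{t_m/m}\rceil$ new disjoint batches of size $t_m$. Then (1.1) holds.

The events that the first observation of $S_k$ has $Y\ge N_k$ are independent, and their probabilities have infinite sum. Hence, for every $J$, we have $\limsup_k\mathsf A_k(Y1_{Y\ge J})\ge1$ a.s. Since $\mathbb E[Y1_{Y\ge J}]<1$ for large $J$, Lemma 3.1(a) shows that (T) fails. ∎

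## 4.2 Polynomial schedules

The *sampling load* $B_k=|S_1\cup\dots\cup S_k|$ is the number of distinct observations used up to iteration $k$. We write $u_k\asymp v_k$ if $u_k/v_k$ stays between two positive constants.

**Lemma 4.1** *Let $N_k\asymp k^a$ and $B_k\asymp k^b$, where $0<a<b$. Let $a/2<s\le a$, and let $z(\xi)$ be real, integrable and centered. Then $k^{-s}\sum_{n\in S_k}z(\xi_n)\to0$ a.s. if and only if $\mathbb E|z|^{b/s}<\infty$.*

For such schedules, the pattern of reuse therefore matters only through the load.

**Theorem 4.1** *Suppose that (B1) holds, and that $N_{i,k}\asymp k^{a_i}$ and $B_{i,k}\asymp k^{b_i}$ with $0<a_i<b_i$ for all $i$.*

*(a) Every player satisfies (S). Player $i$ satisfies (T) if and only if $\mathbb EY_i^{b_i/a_i}<\infty$.*

*(b) Suppose also that each $F_i(\cdot,x_{-i})$ is $\mu$-strongly convex for a fixed $\mu>0$, that $h$ is a contraction in some norm with fixed point $x^*$, and that all players are regular. Then, for $0\le\gamma<\min_ia_i/2$,*
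$$k^\gamma\|x[k]-x^*\|\to0\ \text{a.s.}\quad\Longleftrightarrow\quad\mathbb E\|Z_i\|^{b_i/(a_i-\gamma)}<\infty\ \text{ for all }i.$$
*The statement on the left is false for $\gamma=\min_ia_i/2$.*

**Proof of Theorem 4.1.** (a) Condition (1.1) holds, and hence so does (S). Apply (3.1) and Lemma 4.1 with $z=Y_i-\mathbb EY_i$ and $s=a_i$.

(b) Apply Lemma 4.1 to each coordinate of $Z_i$, with $s=a_i-\gamma$. The moment conditions are then equivalent to
$$k^\gamma\mathsf A_{i,k}Z_i\to0\quad\text{a.s. for all }i.\tag{4.1}$$
By (3.2), the stated rate implies (4.1).

Conversely, assume (4.1). The function $g_i=\nabla_if_i-Z_i$ is bounded by $LD$ and is $L$-Lipschitz in $x$. Apply Hoeffding's inequality on a $k^{-a_i}$-net of $X$, whose size can be taken polynomial in $k$. The Borel–Cantelli lemma gives
$$\max_x\|\mathsf A_{i,k}g_i(x,\cdot)-\mathbb Eg_i(x,\xi)\|=O\big(\sqrt{k^{-a_i}\log k}\big)\quad\text{a.s.}$$
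Together with (4.1), this yields
$$e_{i,k}:=\max_x\|\mathsf A_{i,k}\nabla_if_i(x,\cdot)-\nabla_iF_i(x)\|=o(k^{-\gamma})\quad\text{a.s.}$$

Put $u=x_i[k]$ and $v=h_i(x[k-1])$, and suppress the argument $x_{-i}[k-1]$. The optimality conditions are $(\mathsf A_{i,k}\nabla_if_i(u,\cdot))^\top(u-v)\le0$ and $\nabla_iF_i(v)^\top(u-v)\ge0$. They imply
$$\mu\|u-v\|^2\le(\nabla_iF_i(u)-\nabla_iF_i(v))^\top(u-v)\le e_{i,k}\|u-v\|.$$
Let $h$ have modulus $\kappa<1$ in the norm $\|\cdot\|_*$. Then
$$\|x[k]-x^*\|_*\le\kappa\|x[k-1]-x^*\|_*+o(k^{-\gamma}).$$
Multiply by $k^\gamma$. Since $\kappa(k/(k-1))^\gamma\to\kappa<1$, the rate follows.

Finally, let $a_i$ be the smallest exponent, and suppose that the rate holds with $\gamma=a_i/2$. The equivalence, applied with a slightly smaller $\gamma$, gives $\mathbb E\|Z_i\|^2<\infty$. But (3.2) gives $\sqrt{N_{i,k}}\,\mathsf A_{i,k}Z_i\to0$ a.s., which contradicts the central limit theorem. ∎

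The proof of Lemma 4.1 shows that, for these schedules, single large observations are the only obstacle to convergence. This is not true of general designs, which is why (T) involves patterns.

**Example 4.1** For $t=2,3,\dots$ in turn, list all batches
$$\{1,\dots,t^2\}\cup H,\qquad H\subset\{t^2+1,\dots,t^4\},\quad|H|=t.$$
An $\varepsilon$-separated family contains at most one batch for each $t>2/\varepsilon$, so (S) holds.

Let $\mathbb P\{Y>y\}=y^{-5/2}$ for $y\ge1$. Observation $n$ appears only in batches of size at least $\sqrt n$. By the Borel–Cantelli lemma, $\max_{n\in S_k}Y(\xi_n)=o(N_k)$ a.s.

However, the number of $n\in(t^2,t^4]$ with $Y(\xi_n)>t$ is binomial with mean asymptotic to $t^{3/2}$. It exceeds $t$ with probability tending to one. Hence, for every $J$, we have $\limsup_k\mathsf A_k(Y1_{Y\ge J})\ge1/2$ a.s. By Lemma 3.1(a), (T) fails.

## 4.3 Bucket effect

The experiments in [25, Section 4.1.3] suggest that the player who samples least limits the accuracy of the method. Theorem 3.2(c) proves a form of this: the rivals cannot compensate for a regular player's inadequate design.

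Theorem 4.1(b) quantifies the effect. Under its assumptions, put $q_i=\sup\{q:\mathbb E\|Z_i\|^q<\infty\}$, and suppose that $q_i>b_i/a_i$ for all $i$. The supremum of the exponents $\gamma$ with $\|x[k]-x^*\|=o(k^{-\gamma})$ a.s. is then exactly
$$\min_{i\in I}\ \min\Big\{\frac{a_i}2,\ a_i-\frac{b_i}{q_i}\Big\}.$$

# 5 Cumulative Sampling Schemes

We now apply the criterion to the schemes compared numerically in [25, Section 5]. In Sections 5.1 and 5.2, we consider one player whose sample sizes are nondecreasing and tend to infinity.

## 5.1 Resampling

Suppose that the batch is drawn anew at iterations $1=k_1<k_2<\cdots$, and that observations are only appended in between. The scheme of Bayraksan and Morton [3] does this with a fixed period. Then
$$\text{(S)}\quad\Longleftrightarrow\quad\sum_j\alpha^{N_{k_j}}<\infty\ \text{ for all }\alpha\in(0,1).$$
Necessity holds because $\{k_j\}$ is $1$-separated. For sufficiency, separated batches within $[k_j,k_{j+1})$ are nested and so have distinct sizes. They contribute at most $\alpha^{N_{k_j}}/(1-\alpha)$ to the sum in (S).

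For a fixed period, (S) is therefore equivalent to (1.1). A player who resamples only when $N_k$ increases satisfies (S) however slowly $N_k$ grows.

If $N_k\asymp k^a$ and $k_j\asymp j^\theta$ with $\theta\ge1$, summing over the periods gives $B_k\asymp k^{a+1/\theta}$. By Theorem 4.1(a), (T) is equivalent to $\mathbb EY^{1+1/(a\theta)}<\infty$.

## 5.2 Cumulative sampling

In [25, Algorithm 4], batch $k$ keeps $\lfloor(1-\beta)N_{k-1}\rfloor$ observations from the preceding batch, and the rest are new.

If $\beta>0$, each batch has at least $\beta N_k$ new observations. The whole design is then $\beta$-separated, so (S) is equivalent to (1.1). If also $N_k\asymp k^a$, then $B_k\asymp k^{a+1}$, and (T) is equivalent to $\mathbb EY^{1+1/a}<\infty$.

If $\beta=0$, separated batches have distinct sizes, so (S) holds. Condition (T) follows from the ordinary strong law and (3.1).

For example, suppose that (B1) and (B2) hold, and that all players are regular and use the linear schedule $N_k=n_0k$ of [25]. With any fixed resampling period, or any $\beta>0$, the iterates converge a.s. to $x^*$ exactly when every $Z_i$ has finite variance. With $\beta=0$, they always do.

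## 5.3 Trimming

Condition (T) can be avoided by discarding a few observations. Trimming is a standard device in robust estimation; see, for example, [18].

**Theorem 5.1** *Suppose that (B1) and (B2) hold.*

*(a) Suppose that every player satisfies (S). There are integers $0\le\ell_{i,k}<N_{i,k}$ with $\ell_{i,k}=o(N_{i,k})$, depending only on the designs, with the following property. If player $i$ omits from $S_{i,k}$ the $\ell_{i,k}$ observations with the largest values of $Y_i$, then $x[k]\to x^*$ a.s.*

*(b) If a regular player with bounded $Y_i$ omits $o(N_{i,k})$ observations at step $k$, and $x[k]\to x^*$ a.s., then that player's design satisfies (S).*

**Proof of Theorem 5.1.** Drop the index $i$. Write $S'_k$ for the retained batch and $\mathsf A'_k$ for the average over it. For bounded $\phi$,
$$|\mathsf A'_k\phi-\mathsf A_k\phi|\le2\sup|\phi|\,\ell_k/N_k.\tag{5.1}$$

(a) Let $u_n$ be i.i.d. uniform on $(0,1)$. Apply the bounded case of Lemma 3.1(a) to the indicators of $\{u\le t\}$ for rational $t$. By monotonicity,
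$$\Theta_k:=\sup_{0\le t\le1}\big|N_k^{-1}\#\{n\in S_k:u_n\le t\}-t\big|\to0\quad\text{a.s.}$$
Choose $k_1<k_2<\cdots$ with $\mathbb P\{\sup_{k\ge k_m}\Theta_k>1/m\}\le2^{-m}$. Put $\delta_k=1/m$ for $k_m\le k<k_{m+1}$, and $\delta_k=1$ for $k<k_1$. Then a.s. $\Theta_k\le\delta_k$ for all large $k$. Set $\ell_k=\min\{\lceil\delta_kN_k\rceil,N_k-1\}$.

The sequence $(Y(\xi_n))$ has the same law as $(Q(u_n))$, where $Q$ is the quantile function of $Y$. Hence a.s., for all large $k$ and all $y$,
$$\#\{n\in S_k:Y(\xi_n)>y\}\le N_k\mathbb P\{Y>y\}+\ell_k.$$
After trimming, $\#\{n\in S'_k:Y(\xi_n)>y\}\le N_k\mathbb P\{Y>y\}$. Since $Y1_{Y>J}=\int_0^\infty1\{Y>\max(y,J)\}\,dy$, we obtain
$$\limsup_k\mathsf A'_k(Y1_{Y>J})\le\mathbb E[Y1_{Y>J}]\quad\text{a.s.}$$

Now let $|\phi|\le2Y$. By (S) and (5.1), $\mathsf A'_k(\phi1_{Y\le J})\to\mathbb E[\phi1_{Y\le J}]$ a.s. Letting $J\to\infty$ gives $\mathsf A'_k\phi\to\mathbb E\phi$ a.s. The proofs of Lemma 3.2 and Theorem 3.2(a) now apply with $\mathsf A'_k$ in place of $\mathsf A_k$.

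(b) The argument for (3.2) gives $\mathsf A'_kZ\to0$ a.s. By (2.2), $Z$ is bounded, so (5.1) gives $\mathsf A_kZ\to0$ a.s. Apply Lemma 3.1(b). ∎

# 6 Conclusion

For integrable costs, a uniformly stable equilibrium and regular players, conditions (S) and (T) characterize almost sure convergence of the VSDA under every deterministic design on an i.i.d. sample. The first condition depends only on the design. The second accounts for outliers and can be removed by trimming.

Some questions remain. Our necessity result does not cover boundary equilibria or nonsmooth costs. Condition (T) is explicit in the cases above, but it may be hard to verify for an irregular design. It would also be useful to have a necessary condition for designs chosen from the data.

# Appendix

We use four known inequalities. Below, $\sigma_n$ are independent symmetric signs.

**(F1)** Hoeffding's inequality [6, Theorem 2.8]. If $|\phi|\le1$, then $\mathbb P\{|\mathsf A_k\phi-\mathbb E\phi|\ge t\}\le2e^{-N_kt^2/2}$.

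**(F2)** Bennett's inequality [6, Theorem 2.9], in weakened form. Let $\Sigma$ be a sum of independent centered variables, bounded in absolute value by $H$, with total variance at most $v$. Then $\mathbb P\{|\Sigma|\ge t\}\le2(ev/(Ht))^{t/H}$ for $t>0$.

**(F3)** The contraction principle [14, Theorem 4.4]. For finitely many vectors $v_n$ in a Banach space and real numbers $|c_n|\le1$,
$$\mathbb P\Big\{\Big\|\sum c_n\sigma_nv_n\Big\|>t\Big\}\le2\,\mathbb P\Big\{\Big\|\sum\sigma_nv_n\Big\|>t\Big\}.$$

**(F4)** Talagrand's minoration, as stated in [4, Theorem 2.7]. Let $t_1,\dots,t_m\in\ell^2$ satisfy $\|t_l-t_{l'}\|_2\ge a$ for $l\ne l'$, and $\|t_l\|_\infty\le b$. Then, for a universal constant $c>0$,
$$\mathbb E\max_l\sum_nt_{l,n}\sigma_n\ge c\min\{a\sqrt{\log m},\ a^2/b\}.$$

We also need a version of the Park–Pham theorem [20] with unequal probabilities. The proof adapts the counting argument of [5, Section 3.1], and is included for completeness.

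**Lemma A.1** *Let $E$ be a finite set, with numbers $p_e,w_e>0$ for $e\in E$. Put $\pi(T)=\prod_{e\in T}p_e$ and $w(T)=\sum_{e\in T}w_e$. Let $\mathcal V$ be a family of nonempty subsets of $E$. Let a random set $W$ contain each $e$ independently with probability $20p_e/(1+20p_e)$. Suppose that, with probability at least $1/2$,*
$$w(V\cap W)<w(V)/2\qquad\text{for all }V\in\mathcal V.\tag{A.1}$$
*Then there is a family $\mathcal C$ of subsets of members of $\mathcal V$ such that $\sum_{T\in\mathcal C}\pi(T)\le1/2$ and every $V\in\mathcal V$ contains a member of $\mathcal C$.*

**Proof of Lemma A.1.** Order $E$ by nonincreasing weight, and call the initial segments of $V$ its *prefixes*. Call a set $W$ *light* if (A.1) holds.

By summation by parts, $w(V\cap W)-w(V)/2$ is a nonnegative combination of the numbers $|P\cap W|-|P|/2$, where $P$ ranges over the prefixes of $V$. So if $W$ is light, each $V$ has a prefix with $|P\cap W|<|P|/2$. Let $P(V,W)$ be the longest such prefix, and put $T(V,W)=P(V,W)\setminus W$. Then
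$$0<|P(V,W)|<2|T(V,W)|.$$
Let $\mathcal C(W)$ consist of the inclusion-minimal sets among the $T(V,W)$, $V\in\mathcal V$. Every $V$ contains one of them.

Fix $U\subset E$ and $t\ge1$. We claim that there are at most $4^t$ pairs $(W,T)$ with $W$ light, $T\in\mathcal C(W)$, $|T|=t$ and $W\cup T=U$. Such a pair is determined by $T$, because $W=U\setminus T$.

Fix one such pair, with $T=T(V,W)$ and $P=P(V,W)\subset U$. Let $(W',T')$ be any such pair. Every prefix $P'$ of $V$ that is longer than $P$ contains $T$, so
$$|P'\cap W'|\ge|P'\cap U|-t=|P'\cap W|\ge|P'|/2.$$
Hence $P(V,W')\subset P$, and so
$$T(V,W')\subset P\setminus W'\subset U\setminus W'=T'.$$
Minimality of $T'$ gives $T'=T(V,W')\subset P$. Since $|P|<2t$, the claim follows.

Let $\nu$ be the law of the random set. For disjoint $W$ and $T$, we have $\nu(W\cup T)=20^{|T|}\pi(T)\nu(W)$. Therefore
$$\sum_{W\text{ light}}\nu(W)\sum_{T\in\mathcal C(W)}\pi(T)\le\sum_{t\ge1}\sum_U\nu(U)\,4^t\,20^{-t}=\frac14.$$
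The light sets have total probability at least $1/2$, so the inner sum is at most $1/2$ for one of them. ∎

**Proof of Lemma 2.1.** If the first claim fails, then for each $m$ there is a $(1/m)$-path of $m$ steps that stays at distance at least $\varepsilon$ from $x^*$. By compactness, a diagonal subsequence converges at every time index. Both sides of (2.1) are continuous, so the limit is an infinite $0$-path. It stays away from $x^*$, which contradicts stability.

Under (B2), choose $m$ such that $\|y[m]-x^*\|\le\varepsilon/2$ for every infinite $0$-path. Suppose that no $\delta$ works for this $m$. A limit of $\delta$-paths, as $\delta\to0$, is then a $0$-path with $\|y[m]-x^*\|\ge\varepsilon$. It extends to an infinite $0$-path, a contradiction. ∎

**Proof of Lemma 3.1(a).** First let $|\phi|\le1$, and assume only (S). Fix $\varepsilon\in(0,1)$ and choose a maximal $\varepsilon$-separated set $\mathcal K$ greedily. For each $k$ there is $l(k)\in\mathcal K$ with
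$$|S_k\triangle S_{l(k)}|<\varepsilon|S_k\cup S_{l(k)}|.$$
Then $N_{l(k)}\ge(1-\varepsilon)N_k$, so $l(k)\to\infty$. Moreover,
$$|\mathsf A_k\phi-\mathsf A_{l(k)}\phi|\le2\Big(1-\frac{|S_k\cap S_{l(k)}|}{\max\{N_k,N_{l(k)}\}}\Big)\le2\varepsilon.$$
By (F1), (S) and the Borel–Cantelli lemma, $\mathsf A_l\phi\to\mathbb E\phi$ a.s. along $\mathcal K$. Hence $\limsup_k|\mathsf A_k\phi-\mathbb E\phi|\le2\varepsilon$ a.s. Letting $\varepsilon\to0$ proves the bounded case.

Now assume (T) as well, and take $J$ and $\mathcal C$ for a given $\varepsilon$. With probability at least $1/2$, no member of $\mathcal C$ occurs, and hence no harmful pattern occurs. Almost surely, for each $k$, the set
$$\{(n,\lfloor Y(\xi_n)\rfloor):n\in S_k,\ Y(\xi_n)\ge J\}$$
is a pattern that occurs. So with probability at least $1/2$, its weight is less than $\varepsilon N_k$ for every $k$. Since $y\le2\lfloor y\rfloor$ for $y\ge1$, the event
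$$\limsup_k\mathsf A_k(Y1_{Y\ge J})\le2\varepsilon$$
has probability at least $1/2$. It is a tail event because $N_k\to\infty$, so it has probability one.

Let $|\phi|\le C(1+Y)$ and $J'\ge J$. The function $\phi1_{Y<J'}$ is bounded, and $|\phi|1_{Y\ge J'}\le2CY1_{Y\ge J'}$. Therefore
$$\limsup_k|\mathsf A_k\phi-\mathbb E\phi|\le4C\varepsilon+2C\,\mathbb E[Y1_{Y\ge J'}]\quad\text{a.s.}$$
Let $J'\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Lemma 3.1(b).** Enlarge the probability space by a copy $(\xi'_n)$ of the sample, uniform variables $(u_n)$ on $(0,1)$ and signs $(\sigma_n)$, all independent. Let $\mathcal N$ be the linear space of measurable real functions $\psi(\xi,\xi',u)$ such that
$$\frac1{N_k}\sum_{n\in S_k}\sigma_n\psi(\xi_n,\xi'_n,u_n)\to0\quad\text{a.s.}$$

*Step 1: if $\psi\in\mathcal N$ and $|\psi'|\le|\psi|$ a.s., then $\psi'\in\mathcal N$.* Condition on everything except the signs. Apply (F3) to the vector of signed averages with $k_0\le k\le k_1$, in the maximum norm. Integrate and let $k_1\to\infty$.

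The probability that some signed average of $\psi'$ with $k\ge k_0$ exceeds $t$ in absolute value is thus at most twice the corresponding probability for $\psi$. For each $t>0$, the latter tends to zero as $k_0\to\infty$.

*Step 2: the functions $1$ and $1+\|Z\|$ belong to $\mathcal N$.* Let $z$ be a coordinate of $Z$, with quantile function $Q$. For an integer $q\ge3$, put
$$z_l(u)=Q\big((u+l/q)\bmod1\big),\qquad l=1,\dots,q.$$
For each $l$, the sequence $(z_l(u_n))$ is an independent copy of $(z(\xi_n))$. The averages of $z(\xi_n)-z_l(u_n)$ over $S_k$ therefore tend to zero a.s. These differences are independent and symmetric, so multiplying them by $\sigma_n$ does not change their joint law. Thus $z-z_l\in\mathcal N$. By Step 1 and linearity,
$$G:=\sum_{l=1}^q|z-z_l|\in\mathcal N.$$

Almost surely, the $q$ shifted points meet each of $(0,1/q)$, $(1-1/q,1)$ and $[1/4,3/4]$. Hence
$$G\ge Q(1-1/q)-Q(1/q),\qquad G\ge|z|-\max\{|Q(1/4)|,|Q(3/4)|\}.$$
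For a nonconstant coordinate and large $q$, the first lower bound is positive. Step 1 then gives $1\in\mathcal N$. The second bound now gives $|z|\in\mathcal N$ for every coordinate, and so $1+\|Z\|\in\mathcal N$.

*Step 3: (S) holds.* Put $\bar\sigma_k=N_k^{-1}\sum_{n\in S_k}\sigma_n$. By Step 2, $\bar\sigma_k\to0$ a.s. Since $\mathbb P\{\bar\sigma_k=1\}=2^{-N_k}$, it follows that $N_k\to\infty$.

Suppose that $\mathcal K$ is $\varepsilon$-separated and $\sum_{k\in\mathcal K}\alpha^{N_k}=\infty$. The sets $\mathcal K_N=\{k\in\mathcal K:N_k=N\}$ are finite, so $|\mathcal K_N|\ge\alpha^{-N/2}$ for infinitely many $N$. The vectors $1_{S_k}/N$, $k\in\mathcal K_N$, satisfy the hypotheses of (F4) with $a=\sqrt{\varepsilon/N}$ and $b=1/N$. For these $N$,
$$\mathbb E\max_{k\in\mathcal K_N}\bar\sigma_k\ge c\min\Big\{\sqrt{\tfrac\varepsilon2\log\tfrac1\alpha},\ \varepsilon\Big\}>0.$$
But $\min\mathcal K_N\to\infty$ along these $N$, so the left side tends to zero by bounded convergence. This contradiction proves (S).

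*Step 4: the outliers are uniformly small.* Put $\phi_J=Y1_{Y\ge J}$. By Steps 1 and 2, $\phi_J(\xi)\in\mathcal N$. By equality of laws, $\phi_J(\xi')\in\mathcal N$ as well. Their difference is symmetric, so the signs may be removed:
$$\mathsf A_k\phi_J-\frac1{N_k}\sum_{n\in S_k}\phi_J(\xi'_n)\to0\quad\text{a.s.}$$
By Fubini's theorem, for almost every fixed $(\xi_n)$, this holds for almost every $(\xi'_n)$. The first term is then deterministic, while the second tends to $\mathbb E\phi_J$ in probability. Hence $\mathsf A_k\phi_J\to\mathbb E\phi_J$ a.s.

It follows that
$$R_J:=\sup_k\mathsf A_k\phi_J\to0\quad\text{a.s. as }J\to\infty.$$
Indeed, given $\eta>0$, choose $J_0$ with $\mathbb E\phi_{J_0}<\eta$. For all but finitely many $k$, we have $\mathsf A_k\phi_J\le\mathsf A_k\phi_{J_0}<\eta$ for every $J\ge J_0$. The finitely many remaining averages vanish for large $J$.

*Step 5: (T) holds.* Given $\varepsilon$, choose $J\ge1$ with $\mathbb P\{R_J\ge\varepsilon/40\}\le1/40$. Take 20 independent copies of the sample, and let $Y^*_n$ be the largest of the 20 values of $\phi_J$ at index $n$. With probability at least $1/2$, all 20 copies of $R_J$ are less than $\varepsilon/40$. In that case,
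$$\sum_{n\in S_k}Y^*_n<\varepsilon N_k/2\qquad\text{for all }k.\tag{A.2}$$

Let $\mathcal V$ be a finite family of $(\varepsilon,J)$-harmful patterns, and let $E$ be their union. For $e=(n,j)$, put $p_e=p_j$ and $w_e=j$. Let $W$ be the random set of Lemma A.1, and put
$$\widehat Y_n=\max\{j:(n,j)\in W\},\qquad\max\emptyset=0.$$
These variables are independent, and their nonzero values are integers at least $J$. For integers $j\ge J$,
$$\mathbb P\{\widehat Y_n<j\}\ge\prod_{l\ge j}(1+20p_l)^{-1}\ge e^{-20\mathbb P\{Y\ge j\}}\ge\mathbb P\{Y<j\}^{20}=\mathbb P\{Y_n^*<j\}.$$
So we may couple the two sequences with $\widehat Y_n\le Y^*_n$ for all $n$.

A pattern uses each index at most once. Hence, on the event (A.2), a pattern $V\in\mathcal V$ that is harmful for batch $k$ satisfies
$$w(V\cap W)\le\sum_{n\in S_k}\widehat Y_n<\varepsilon N_k/2\le w(V)/2.$$
Lemma A.1 gives the required cover of $\mathcal V$.

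If there are infinitely many harmful patterns, enumerate them as $V_1,V_2,\dots$. Let $\mathcal C_m$ be such a cover of the first $m$, and choose $T_{m,l}\in\mathcal C_m$ with $T_{m,l}\subset V_l$ for $l\le m$. Each $V_l$ has finitely many subsets. Along a diagonal subsequence, each $T_{m,l}$ is therefore eventually equal to some $T_l$.

The family $\mathcal C=\{T_l:l\ge1\}$ covers all harmful patterns. Every finite subfamily of $\mathcal C$ lies in some $\mathcal C_m$, so $\sum_{T\in\mathcal C}\pi(T)\le1/2$. ∎

**Proof of Lemma 3.2.** Put $x=(x_i[k],x_{-i}[k-1])$. Optimality gives $\mathsf A_{i,k}d_i((x,y_i),\cdot)\le0$ for all $y_i$. Hence $F_i(x)-F_i(y_i,x_{-i})\le\Delta_k$, which is (2.1).

Next fix $i$, and put
$$\omega_\eta(\xi)=\max_{\|z-z'\|\le\eta}|d_i(z,\xi)-d_i(z',\xi)|\le2Y_i(\xi).$$
By uniform continuity and dominated convergence, $\mathbb E\omega_\eta\to0$ as $\eta\to0$. For a finite $\eta$-net $\Lambda$ of $X\times X_i$,
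$$\max_z|\mathsf A_{i,k}d_i-\mathbb Ed_i|\le\max_{z\in\Lambda}|\mathsf A_{i,k}d_i-\mathbb Ed_i|+\mathsf A_{i,k}\omega_\eta+\mathbb E\omega_\eta.$$
The right side tends to $2\mathbb E\omega_\eta$ in the assumed mode of convergence. Let $\eta\to0$ along a sequence. ∎

**Proof of Lemma 4.1.** Consider only indices $n$ that belong to some batch. Let $\tau_n$ be the first iteration that uses $n$, and put $z_n=z(\xi_n)$. Then $\tau_n\to\infty$, because the batches are finite. With $B_0=0$, for every $\eta>0$,
$$\sum_n\mathbb P\{|z_n|\ge\eta\tau_n^s\}=\mathbb E\,B_{\lfloor(|z|/\eta)^{1/s}\rfloor}.\tag{A.3}$$
This is finite if and only if $\mathbb E|z|^{b/s}<\infty$.

*Sufficiency.* We truncate in the manner of Fuk and Nagaev [8]. Put $r=\min\{2,b/s\}$, so that $r>1$ and $rs>a$. Given $\varepsilon>0$, choose $\eta>0$ with $(rs-a)\varepsilon/(2\eta)>1$.

For $n\in S_k$ we have $\tau_n\le k$. So by (A.3) and the Borel–Cantelli lemma, a.s. $\max_{n\in S_k}|z_n|\le\eta k^s$ for all large $k$. We may therefore replace $z$ in batch $k$ by $z^{(k)}=z1\{|z|\le\eta k^s\}$. Since $\mathbb Ez=0$,
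$$N_k|\mathbb Ez^{(k)}|\le N_k(\eta k^s)^{1-r}\mathbb E|z|^r=o(k^s).$$
Also,
$$N_k\mathbb E(z^{(k)})^2\le N_k(\eta k^s)^{2-r}\mathbb E|z|^r=O(k^{2s+a-rs}).$$
Apply (F2) with $H=2\eta k^s$ and $t=\varepsilon k^s$:
$$\mathbb P\Big\{\Big|\sum_{n\in S_k}\big(z^{(k)}(\xi_n)-\mathbb Ez^{(k)}\big)\Big|\ge\varepsilon k^s\Big\}=O\big(k^{-(rs-a)\varepsilon/(2\eta)}\big).$$
This is summable, so $\limsup_kk^{-s}|\sum_{n\in S_k}z_n|\le\varepsilon$ a.s. Let $\varepsilon\to0$.

*Necessity.* Suppose that the convergence holds but the moment is infinite. Define
$$H_n=\{|z_n|\ge\tau_n^s\},\qquad G_n=\Big\{\Big|\sum_{m\in S_{\tau_n}\setminus\{n\}}z_m\Big|>\tau_n^s/2\Big\}.$$
The events $H_n$ are independent, and $\sum_n\mathbb P(H_n)=\infty$ by (A.3). Each $G_n$ is independent of $H_n$. Moreover $\mathbb P(G_n)\to0$, because both $\tau_n^{-s}\sum_{m\in S_{\tau_n}}z_m$ and $\tau_n^{-s}z_n$ tend to zero in probability.

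There are finite sets $\Lambda$, with arbitrarily large minimum, such that $1\le\sum_{n\in\Lambda}\mathbb P(H_n)\le2$. When $\min\Lambda$ is large enough,
$$\mathbb P\Big(\bigcup_{n\in\Lambda}(H_n\setminus G_n)\Big)\ge1-e^{-1}-2\max_{n\in\Lambda}\mathbb P(G_n)\ge\frac12.$$
On $H_n\setminus G_n$, we have $|\sum_{m\in S_{\tau_n}}z_m|\ge\tau_n^s/2$. This contradicts the assumed almost sure convergence. ∎
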